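# When Attention-Seeking Neurons Follow BackMAN: Sharp Width Rates Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be viewed as a game in which every hidden neuron maximizes the norm of its outgoing weights. Soltani Moakhar et al. (2023) showed that small best responses in this game follow BackMAN, a normalized form of error-backpropagation, provided that no neuron affects the signals it receives. We show that this assumption cannot hold exactly under their other hypotheses, and that best responses can be opposite to BackMAN. We then identify the unique small-step equilibrium and prove that width can replace the assumption. Our results cover every fixed depth and every well-conditioned network obtained by adding small Gaussian noise to bounded weights. At width $n$, best responses are on average within $\tilde O(n^{-1/2})$ of BackMAN. For leaky ReLU, so is the equilibrium itself. For ReLU, the equilibrium is within $\tilde O(n^{-2^{-k}})$ at $k$ layers below the output. We prove lower bounds with the same exponents.

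## 1. Introduction

Deep networks are usually trained by a central procedure that differentiates a single loss. Many natural systems learn without such a coordinator. This has motivated models in which each neuron is an agent with a local objective, and the basic question about these models is whether self-interest produces a useful learning rule.

Soltani Moakhar et al. (2023) let each hidden neuron seek *attention*, the $\ell_2$ norm of its outgoing weights. Their main result (Theorems 3.2 and 3.4 of their paper) states that best responses converge to an algorithm called BackMAN as the step size tends to zero. It assumes that the next layer's signals are independent of the neuron's own move. They offer this as an approximation, since one neuron is a small part of a layer.

A small step size does not justify the approximation, because the neglected effect has the same order in the step size as the retained one. There is also a second difficulty. If one layer departs from BackMAN, the layer below responds to the *derivative* of the modified rule. These departures can compound through the network.

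Our contributions are as follows. First, we compute the best responses and the unique small-step equilibrium with no independence assumption, for any finite planning horizon (Theorem 1). Second, we show that exact independence is impossible and that BackMAN can fail at small width (Proposition 2). Third, and most importantly, we prove that both the best responses and the equilibrium approach BackMAN in wide networks of any fixed depth (Theorem 3). Fourth, we show that the exponents are optimal (Theorems 5 and 6). In a ReLU network, each further layer of rational neurons halves the exponent.

## 2. Related Work

**Outgoing weights as utility**: Lewis and Harris (2014) measure the worth of a neuron through its outgoing weights. Apart from Soltani Moakhar et al. (2023), the closest work is Chung's (2022) Weight Maximization for stochastic units. Chung observed that this utility leads to iterated cross derivatives, as in our recursion (3). He bounded the deviation from the gradient by $O(\|v\|^2)$, where $v$ is the outgoing weight vector, with errors accumulating across units. Under standard scaling, $\|v\|$ has order one between hidden layers, so that bound does not give convergence in the width. Chung (2023) removes the bias by changing the reward, and Chung and Du (2026) scale the method to deep networks experimentally. We keep the utility and determine the dependence on width and depth.

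**Networks as games**: Balduzzi (2016) and Schuurmans and Zinkevich (2016) relate training to games among units. Their payoffs are derived from the global loss, whereas our hidden neurons care only about attention.

**Price taking in large games**: The independence assumption is a form of price taking. The incentive to manipulate prices is known to vanish in large economies (Roberts and Postlewaite, 1976) and large aggregative games (Paccagnan et al., 2019). We borrow this intuition. In our game, however, the prices are set by further strategic layers, through a normalization that is singular at zero.

**Gaussian techniques**: Our noise model follows smoothed analysis (Spielman and Teng, 2004). Conditioning Gaussian weights on the forward pass is an established technique (Bayati and Montanari, 2011; Bolthausen, 2014; Yang, 2019).

## 3. Method

Section 3.1 describes the game and Section 3.2 defines three update rules. Section 3.3 identifies the best responses and the equilibrium at any width. Section 3.4 presents the main theorem. All proofs are in Appendix A.

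### 3.1. Setting

**Notation**: We consider an MLP with $L\ge2$ layers of widths $n_l$, where $n_1=\dots=n_{L-1}=n$. The input is $a^{[0]}=X\in\mathbb R^{m\times n_0}$, with $m\ge2$ samples. The forward pass is
$$z^{[l]}=a^{[l-1]}w^{[l]\top},\qquad a^{[l]}=f(z^{[l]})\quad(l<L).$$
The activation $f$ is continuous and piecewise linear, and $M^{[l]}=f'(z^{[l]})$. The loss $\ell$ is a smooth function of $z^{[L]}$. A single subscript selects a column, so $a_i\in\mathbb R^m$ lists the outputs of neuron $i$. We drop layer indices when they are clear.

A hidden neuron is *active* on sample $s$ if $M_{s,i}\ne0$, and *dead* if it is active on no sample. All other neurons, including the outputs, are *live*. A dead neuron cannot change its output by a small move. By convention, its signals and updates are zero.

**Setup**: Neuron $i$ controls its incoming weights $u_i$ and may change them by at most $\alpha$ in $\ell_2$ norm per iteration. All neurons move simultaneously. A hidden neuron has utility $U=\|v_i\|$, where $v_i$ is column $i$ of $w^{[l+1]}$. An output neuron has utility $U=-\ell$.

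**Assumptions**: Each neuron maximizes $\sum_{\tau=1}^T\beta_\tau U(\tau)$ for fixed $\beta_\tau\ge0$ with $\beta_T>0$. We require $T\ge2$ for hidden neurons, since their moves pay off two iterations later. The greedy neurons of Soltani Moakhar et al. have $T=2$ in hidden layers and $T=1$ at the output.

A *policy* $\pi$ is a smooth map on an open set of weights that gives each neuron a vector $\pi_i$ of norm at most one. Suppose the other neurons move by $\alpha\pi$ at each iteration. A *best response* $b_i^*$ is the first move of an optimal $T$-step plan. We call $\pi$ a *limit equilibrium* if $b_i^*/\alpha\to\pi_i$ as $\alpha\to0^+$, for every live neuron at every point of the domain. This is the property that the earlier theorems assert for BackMAN.

### 3.2. Three Update Rules

A signal $r_i\in\mathbb R^m$ for a live neuron in layer $l$ determines a normalized signal and a unit update direction:
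$$g_i=\frac{r_i}{\|a^{[l-1]\top}r_i\|},\qquad D_i=a^{[l-1]\top}g_i .$$
We use three signals $r,\hat r,r^\star$ and mark $g$ and $D$ accordingly. In layer $L$, all three equal $-\partial\ell/\partial z^{[L]}$. In a hidden layer $l$,
$$r_i=M_i\odot g^{[l+1]}v_i,\tag{1}$$
$$\hat r_i=M_i\odot\nabla_{a_i}\big(a_i^\top g^{[l+1]}v_i\big),\tag{2}$$
$$r^\star_i=M_i\odot\nabla_{a_i}\big(a_i^\top g^{\star[l+1]}v_i\big).\tag{3}$$
The gradients are total: all later activations and signals are recomputed when $a_i$ changes.

BackMAN is the update $\alpha D$. Rule (2) reduces to it if $g^{[l+1]}$ is treated as a constant. In the last hidden layer, $\hat D=D^\star$.

Let $\Omega$ be the set of weights at which no hidden pre-activation is a breakpoint and none of these denominators vanishes for a live neuron. This set is open, and the three rules are smooth on it.

### 3.3. Nash Equilibrium

**Theorem 1.** *For any choice of horizons, the following hold on $\Omega$.*

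1. *If the other neurons use BackMAN, the best response of each live neuron satisfies $b_i^*/\alpha\to\hat D_i$.*
2. *On every open subset of $\Omega$, $D^\star$ is the unique limit equilibrium.*

The next result explains why the difference between (1) and (2) has to be estimated.

**Proposition 2.**

1. *Away from breakpoints, if $g^{[l+1]}$ is locally independent of $u_i$, then $a^{[l-1]\top}r_i=0$. Thus exact independence contradicts the hypothesis $\|a^{[l-1]\top}r_i\|>0$ of the earlier theorems.*
2. *There is a ReLU network with two live hidden neurons, both of which have $\hat D_i=D_i^\star=-D_i$.*

### 3.4. Wide Networks

We consider weights of the form
$$w^{[l]}=\bar w^{[l]}+\sigma n_{l-1}^{-1/2}\,\Gamma^{[l]},\tag{4}$$
where $\bar w$ is deterministic and all entries of the $\Gamma^{[l]}$ are independent standard Gaussians. The choice $\bar w=0$ is the usual random initialization. The center $\bar w$ may also be the result of any training procedure.

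A single parameter $\Lambda\ge\max(3,\log n,m,n_L)$ controls all scales. We assume $\|\bar w^{[l]}\|_{\rm op}\le\Lambda$ for $l\ge2$. We also assume that $\sigma$ and the absolute values of the nonzero slopes of $f$ lie in $[1/\Lambda,\Lambda]$. Put $K^{[l]}=a^{[l]}a^{[l]\top}/n_l$. We call the network *regular* if it satisfies three conditions.

- **(R1)** For $0\le l<L$, the entries of $a^{[l]}$ are at most $\Lambda$ in absolute value and $K^{[l]}\succeq I/\Lambda$. In each hidden layer, no pre-activation is a breakpoint and $MM^\top/n\succeq I/\Lambda$.
- **(R2)** The partial derivatives of $\ell$ at $z^{[L]}$ of orders $1,\dots,L+1$ are at most $\Lambda$ in absolute value. Each column of $r^{[L]}$ has norm at least $1/\Lambda$. Moreover, $\|r^{[L]\top}y\|\ge\|y\|/\Lambda$ whenever $y$ has at most $\min(2,n_L)$ nonzero entries.
- **(R3)** For each hidden layer $l$, we have $\|w^{[l+1]}\|_{\rm op}\le\Lambda$ and $|\partial z^{[L]}_{s,c}/\partial a^{[l]}_{s,i}|\le\Lambda/\sqrt n$ for all $s,c,i$.

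We measure the distance of a rule $D'$ from BackMAN in layer $l$ by
$$\operatorname{Err}_l(D')=\frac1n\sum_{i=1}^n\|D'_i-D_i\| .$$

**Theorem 3 (main theorem).** *There is $C=C(L)$ such that the following holds for $n\ge\Lambda^C$. Outside an event of probability at most $1/\Lambda$, if the network (4) is regular, then $w\in\Omega$ and, for every hidden layer $l$:*

1. $\operatorname{Err}_l(\hat D)\le\Lambda^Cn^{-1/2}$.
2. $\operatorname{Err}_l(D^\star)\le\Lambda^Cn^{-2^{-(L-l)}}$.
3. *If no hidden neuron is active on exactly one sample, then $\operatorname{Err}_l(D^\star)\le\Lambda^Cn^{-1/2}$. This applies whenever $f$ has no flat piece.*

We now discuss the conditions. (R1) says that each layer distinguishes the samples. (R2) says that the output errors are nondegenerate. (R3) says that no single neuron has an outsized effect on the output. None of them mentions the hidden signals, their derivatives, or their denominators, all of which are controlled in the proof. Since $\Lambda$ may be a small power of $n$, the sample size may grow and the noise may vanish polynomially.

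At initialization, regularity holds automatically.

**Corollary 4.** *Fix $L$, $n_L$, $\sigma>0$ and an input $X$ with linearly independent rows. Let $\bar w=0$ and $f(t)=\max(t,ct)$ with $0\le c<1$. Let $\ell$ be the square loss, or softmax cross-entropy with at least three classes, with fixed targets. With probability tending to one, the conclusions of Theorem 3 hold with $\Lambda=\log n$.*

*If also $c>0$, $n_L=1$ and $m\ge3$, then with probability tending to one every neuron satisfies*
$$\|\hat D_i-D_i\|+\|D^\star_i-D_i\|\le(\log n)^Cn^{1/m-1/2}.$$

## 4. Tightness

In this section, $\ell=\frac12\|z^{[L]}-z^\circ\|_F^2$ with targets $z^\circ$. The first result shows that the exponent $1/2$ in parts 1 and 3 of Theorem 3 cannot be increased, whatever the center $\bar w$.

**Theorem 5.** *In the setting of Theorem 3, let $n_L=1$ and let $f$ have no flat piece. Outside an event of probability at most $2/\Lambda$, regularity implies*
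$$\operatorname{Err}_{L-1}(\hat D)=\operatorname{Err}_{L-1}(D^\star)\ge\Lambda^{-C}n^{-1/2}.$$

The second shows that part 2 is sharp in every layer.

**Theorem 6.** *Fix $L$ and $\sigma$. Let $f$ be ReLU, $\bar w=0$, $X=I_2$ and $n_L=2$, and let all targets equal a sufficiently large constant. For large $n$, with probability at least $0.99$, every hidden layer $l$ contains at least*
$$(\log n)^{-C}\,n^{1-2^{-(L-l)}}$$
*live neurons with $D^\star_i=-D_i$.*

The halving has a simple cause. A neuron that is active on one sample chooses only a sign. If a fraction $p$ of a layer reverses its sign, the signals sent downward change by about $\sqrt p$. This reverses a fraction of about $\sqrt p$ in the layer below. Theorem 6 also shows that, for ReLU, the average in Theorem 3 cannot be replaced by a maximum.

## 5. Conclusion

Attention-seeking neurons have a unique small-step equilibrium, and it generally differs from BackMAN. We proved that width closes the gap and determined the exponents. As in the original theorem, the step size tends to zero first. Our width bounds concern MLPs that are wide relative to the sample size. We verified regularity at initialization, but we do not prove that training preserves it.

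## References

- Balduzzi, D. (2016). Deep online convex optimization with gated games. arXiv:1604.01952.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Information Theory*.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chung, S. (2022). Learning by competition of self-interested reinforcement learning agents. *AAAI*. arXiv:2010.09770.
- Chung, S. (2023). Unbiased Weight Maximization. arXiv:2307.13270.
- Chung, S. and Du, W. (2026). Training deep networks as teams of reinforcement learning agents. arXiv:2612.41475.
- Lewis, S. and Harris, K. (2014). The neural marketplace: I. General formalism and linear theory. bioRxiv.
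- Paccagnan, D., Gentile, B., Parise, F., Kamgarpour, M. and Lygeros, J. (2019). Nash and Wardrop equilibria in aggregative games with coupling constraints. *IEEE Trans. Automatic Control*. arXiv:1702.08789.
- Roberts, D. J. and Postlewaite, A. (1976). The incentives for price-taking behavior in large exchange economies. *Econometrica*.
- Schuurmans, D. and Zinkevich, M. (2016). Deep learning games. *NeurIPS*.
- Soltani Moakhar, A., Azizmalayeri, M., Mirzaei, H., Manzuri, M. T. and Rohban, M. H. (2023). Seeking next layer neurons' attention for error-backpropagation-like training in a multi-agent network framework. arXiv:2310.09952.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*.
- Yang, G. (2019). Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.

## Appendix A. Theoretical Details

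### A.1. Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** Let the other neurons follow a policy $\pi$. For a hidden neuron $i$, let $\alpha F(w)$ be the update that $\pi$ prescribes for $v_i$, and put $p=\nabla_{u_i}\langle v_i,F\rangle$. For an output neuron, put $p=-\nabla_{u_i}\ell$. We claim that
$$p\ne0\quad\Longrightarrow\quad b_i^*/\alpha\to p/\|p\|.\tag{5}$$

Consider a plan $b_0,\dots,b_{T-1}$. All error terms below are uniform over plans. At time $\tau$, the vector $u_i$ has moved by $\sum_{j<\tau}b_j$, and every other neuron $k$ has moved by $\tau\alpha\pi_k(w)+O(\alpha^2)$. For a hidden neuron, Taylor expansion of $F$ gives
$$v_i(\tau)=v^0(\tau)+\alpha\sum_{j<\tau}(\tau-1-j)\,\partial_{u_i}F[b_j]+O(\alpha^3),$$
where $v^0(\tau)=v_i+O(\alpha)$ does not depend on the plan. Since $p\ne0$ forces $v_i\ne0$, the payoff is
$$\text{const}+\frac{\alpha}{\|v_i\|}\sum_jc_j\langle p,b_j\rangle+O(\alpha^3),\qquad c_j=\sum_{\tau>j}\beta_\tau(\tau-1-j).$$
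For an output neuron, the payoff is $\text{const}+\sum_jc_j\langle p,b_j\rangle+O(\alpha^2)$ with $c_j=\sum_{\tau>j}\beta_\tau$.

In both cases $c_0>0$. Replacing the first move of an optimal plan by $\alpha p/\|p\|$ cannot improve it, so $\langle p,b_i^*\rangle\ge\alpha\|p\|-O(\alpha^2)$. Together with $\|b_i^*\|\le\alpha$, this proves (5).

If layer $l+1$ follows $D$, then $F=g^{[l+1]\top}a_i$, which depends on $u_i$ only through $a_i$. Hence $p=a^{[l-1]\top}\hat r_i$. If that layer follows $D^\star$ on an open set, then likewise $p=a^{[l-1]\top}r_i^\star$. For an output neuron, $p=a^{[L-1]\top}r_i^{[L]}$ under every policy. For live neurons these vectors are nonzero on $\Omega$.

Thus (5) proves part 1 and shows that $D^\star$ is a limit equilibrium. It also forces any limit equilibrium to equal $D^\star$ in layer $L$, then in layer $L-1$, and so on. ∎

**Proof of Proposition 2.** Each live neuron $j$ in layer $l+1$ satisfies $\sum_k(g_j^\top a_k)^2=1$. If $g_j$ is constant in $u_i$, then every term with $k\ne i$ is constant, and therefore so is $(g_j^\top a_i)^2$. The function $u_i\mapsto g_j^\top a_i$ is locally affine, so its gradient $a^{[l-1]\top}(M_i\odot g_j)$ vanishes. Multiplying by $w^{[l+1]}_{j,i}$ and summing over $j$ gives part 1.

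For part 2, take $L=2$, $X=I_2$, $u_1=(1,-1)$, $u_2=(-1,1)$ and $v_1=v_2=1$. Use the square loss with both targets equal to $3/2$. Both residuals are $1/2$, so $D_1=(1,0)$. If the first entry of $u_1$ is changed to $t$, the update of $v_1$ is $\alpha q/\sqrt{q^2+1/4}$ with $q=t(3/2-t)$. This has a negative derivative at $t=1$ and does not depend on the second entry. Hence $\hat D_1=(-1,0)$. The second neuron is symmetric. ∎

### A.2. Notation for Wide Networks

We write $A\lesssim B$ if $A\le\Lambda^CB$ for some $C$ depending only on $L$. The exponent in the hypothesis $n\ge\Lambda^C$ is chosen last. We use Gaussian concentration in the following form: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$ (Boucheron et al., 2013, Theorem 5.6).

**Conditioning.** Condition on all pre-activations. They determine whether (R1) and (R2) hold, and we assume that both do.

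For a hidden layer $l$, let $P$ be the orthogonal projection onto the row space of $a^{[l]}$. Given the lower layers, $\Gamma^{[l+1]}P$ and $\Gamma^{[l+1]}(I-P)$ are independent, and the forward pass sees only the former. Conditionally, therefore,
$$w^{[l+1]}=\mu+\sigma n^{-1/2}\,\Gamma(I-P),\qquad \mu=w^{[l+1]}P+\bar w^{[l+1]}(I-P).$$
Here $\mu$ is determined by the forward pass, and the matrices $\Gamma$ are standard Gaussian and independent across layers. We may assume $\|\mu\|_{\rm op}\le2\Lambda$, since otherwise (R3) fails. As $P_{ii}=a_i^\top (K^{[l]})^{-1}a_i/n\le\Lambda^4/n$, we have
$$V_i:=\sqrt n\,v_i\sim\mathcal N(\sqrt n\,\mu_i,\sigma_i^2I),\qquad \sigma^2/2\le\sigma_i^2\le\sigma^2 .$$

We reveal the matrices from the top down. At *step $l$*, for $l=L-1,\dots,1$, the matrices above $w^{[l+1]}$ are fixed and satisfy their part of (R3), while $w^{[l+1]}$ is random. An assertion is *likely* if the probability that it fails while (R3) holds for layer $l$ is at most $1/(20L\Lambda)$. Each step uses fewer than twenty likely assertions.

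Let $\Psi^{[l]}$ be the $mn_L\times n_l$ matrix with entries $\partial z^{[L]}_{s,c}/\partial z^{[l]}_{s,i}$. For hidden $l$,
$$\sqrt n\,\Psi^{[l]}_{(s,c),i}=M_{s,i}\,(\Psi^{[l+1]}V_i)_{s,c}.\tag{6}$$
Under (R3), $\|\Psi^{[l]}\|_F\lesssim1$ and every $V_i$ lies in the convex set
$$\mathcal C=\{V:\ \|V\|\le\Lambda\sqrt n,\ \ \|\Psi^{[l+1]}V\|_\infty\le\Lambda\}.$$
When $l=L-1$, the second constraint gives $\|V\|\lesssim1$.

**Free variables.** Put $x=(a^{[1]},\dots,a^{[L-1]},\sqrt n\,z^{[L]})$. Increasing $a^{[l]}_{s,i}$ and recomputing the later layers moves $x$ with the constant velocity
$$\xi_{s,i}=\mathbf 1_{s,i}+\Xi_sV_i.$$
Here $\mathbf 1_{s,i}$ is a coordinate vector, and $\Xi_s$ is a linear map that is fixed at step $l$. Bounding the hidden and output coordinates separately gives
$$\|\Xi_sd\|\lesssim n^{-1/2}\|d\|+\|\Psi^{[l+1]}d\|.\tag{7}$$
In particular, $\|\xi_{s,i}\|\lesssim1$ when $V_i\in\mathcal C$.

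Let $N(r,K)=r/\sqrt{r^\top Kr}$ and $N(0,K)=0$. Define $G^{[l]}_i=n_l^{-1/2}N(r_i,K^{[l-1]})$, and define $G^{\star[l]}$ in the same way from $r^\star$. These matrices equal $g^{[l]}$ and $g^{\star[l]}$ times $\sqrt{n_{l-1}/n_l}$, and their Frobenius norms are $\lesssim1$. After a positive rescaling, which leaves all directions unchanged, (1)–(3) become
$$\begin{aligned}
r_i&=M_i\odot G^{[l+1]}V_i,\\
\hat r_i&=M_i\odot\big(G^{[l+1]}V_i+R_i(G^{[l+1]})\big),\\
r^\star_i&=M_i\odot\big(G^{\star[l+1]}V_i+R_i(G^{\star[l+1]})\big),
\end{aligned}\qquad R_i(H)_s=a_i^\top\,\partial H[\xi_{s,i}]\,V_i.\tag{8}$$

We freeze the slopes and weights, and use (8) to define all signals as functions of $x$, whose coordinates are now treated as independent. By downward induction, these functions agree with the original signals whenever the later layers are recomputed consistently, because moving along $\xi_{s,i}$ preserves that consistency. The functions $G^{[l+1]}$ and $G^{\star[l+1]}$ do not involve $w^{[l+1]}$, so they are fixed at step $l$.

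**Derivative bounds.** For a function $F$ of $x$, let
$$[F]_k^2=\sum_{j=1}^k\|\partial^jF\|_F^2,$$
evaluated at the actual value of $x$. This quantity is additive over the columns of $F$. Direct differentiation gives $[K^{[l]}]_L\lesssim n^{-1/2}$ and $[r^{[L]}]_L\lesssim n^{-1/2}$. For $k\le L$ and $r\ne0$,
$$[N(r,K)]_k\lesssim\eta+\eta^k,\qquad \eta=[r]_k/\|r\|+n^{-1/2}.\tag{9}$$
To see this, divide $r$ by its norm at the base point, which does not change $N$. By (R1), the derivatives of $N$ up to order $L$ are $\lesssim1$ at unit vectors $r$. Each term of the chain rule contracts one of them with between $1$ and $k$ derivatives of the arguments, and the Frobenius norm is submultiplicative.

Condition (R1) also gives, for two nonzero signals of the same neuron,
$$\|N(r'_i,K)-N(r_i,K)\|+\|D'_i-D_i\|\lesssim\min\big(1,\|r_i'-r_i\|/\|r_i\|\big).\tag{10}$$

**Induction hypotheses.** Let $\rho_l=n^{-2^{-(L-l)}}$. Under the hypothesis of part 3 of Theorem 3, use $\rho_l=n^{-1/2}$ instead. We prove the following for $l=L,\dots,1$ and for both $H=G^{[l]}$ and $H=G^{\star[l]}$.

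- **(I1)** $H$ is smooth near $x$, and $[H]_l\lesssim n^{-1/2}$.
- **(I2)** $\|G^{\star[l]}-G^{[l]}\|_F\lesssim\rho_{l-1}$.
- **(I3)** If $l<L$, there is a subspace $\mathcal E\subset\mathbb R^n$, with orthogonal projection $\Pi_{\mathcal E}$, such that $\|\Psi^{[l]}d\|\le n^{-1/5}\|d\|$ on $\mathcal E$ and $\|\Pi_{\mathcal E}H^\top y\|\gtrsim\|y\|$ for all $y\in\mathbb R^m$.

For $l=L$, (I1) follows from (9) and (R2), and (I2) is trivial. In this layer we put $\mathcal E=\mathbb R^{n_L}$. Then (R2) gives the last inequality of (I3) for all $y$ with at most $\min(2,n_L)$ nonzero entries.

### A.3. Proof of Theorem 3

We need three lemmas. Each concerns step $l$ and assumes the induction hypotheses for layer $l+1$.

**Lemma A.1.** *For a fixed linear map $B$, put $t_i=\sqrt n\|B\mu_i\|+\Lambda^3\|B\|_F$. Then $\sum_it_i^2\lesssim n\|B\|_F^2$, and it is likely that $\|BV_i\|\le t_i$ for all $i$.*

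*Proof.* The first claim follows from $\|B\mu\|_F\le2\Lambda\|B\|_F$. For a standard Gaussian $\gamma$, both the mean and the Lipschitz constant of $\|B\gamma\|$ are at most $\|B\|_F$. Since $\sigma_i\le\Lambda$, the second claim fails with probability at most $ne^{-(\Lambda^2-1)^2/2}\le1/n$. ∎

Call a neuron *$k$-active* if it is active on at least $k$ samples and, when $l=L-1$, also $k\le\min(2,n_L)$. Every live hidden neuron is 1-active.

**Lemma A.2.** *Let $r'$ be any of the three signals. A $k$-active neuron satisfies*
$$\Pr(V_i\in\mathcal C,\ \|r'_i\|\le t)\le(\Lambda^Ct)^k\qquad(t>0).\tag{11}$$
*For $k\in\{1,2\}$ and fixed $t_i\ge0$, it is likely that all live neurons have $r_i'\ne0$ and*
$$\sum_{i\ k\text{-active}}\big(t_i/\|r'_i\|\big)^k\lesssim\sum_it_i^k.\tag{12}$$

*Proof.* Let $H$ be the matrix that defines $r'$ in (8), and let $H_S$ consist of its rows at $k$ active samples. By (I3), or its substitute in layer $L$, the range $\mathcal E'$ of $\Pi_{\mathcal E}H_S^\top$ has dimension $k$, and $\|H_Sd\|\gtrsim\|d\|$ on $\mathcal E'$.

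Regard $R_i(H)_s$ as a function of $V=V_i$. At $V\in\mathcal C$, its derivative in a unit direction $d\in\mathcal E'$ is
$$a_i^\top\partial H[\xi_{s,i}]\,d+a_i^\top\partial H[\Xi_sd]\,V.$$
By (I1), this is $\lesssim n^{-1/2}(1+\|\Xi_sd\|\|V\|)$ in absolute value. If $l+1<L$, then (7) and (I3) give $\|\Xi_sd\|\lesssim n^{-1/5}$, while $\|V\|\lesssim\sqrt n$. If $l+1=L$, both factors are $\lesssim1$. In either case the derivative is $\lesssim n^{-1/5}$.

Since $\mathcal C$ is convex, it follows that
$$\|r'_i(V)-r'_i(V')\|\gtrsim\|V-V'\|\qquad\text{for }V,V'\in\mathcal C\text{ with }V-V'\in\mathcal E'.$$
The event in (11) therefore meets each coset of $\mathcal E'$ in a set of diameter $\lesssim t$. Conditioning on the component of $V_i$ orthogonal to $\mathcal E'$ and bounding the Gaussian density proves (11).

By a union bound, it is likely that $\|r_i'\|\ge n^{-2}$ for all live neurons. Integrating (11) gives
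$$\mathbb E\big[\|r_i'\|^{-k};\ V_i\in\mathcal C,\ \|r_i'\|\ge n^{-2}\big]\lesssim\log n\lesssim1.$$
Markov's inequality now gives (12). ∎

**Lemma A.3.** *It is likely that (I3) holds in layer $l$ for $H=G^{[l]}$.*

*Proof.* Write $G=G^{[l+1]}$ and $K=K^{[l-1]}$. Fix a unit vector $y$ and a vector $\phi\in\mathbb R^{mn_L}$ with $\|\phi\|\le n^{1/4}$. By (6), entry $i$ of $\sqrt n\,(G^{[l]\top}y-\Psi^{[l]\top}\phi)$ is $\theta_i(V_i)$, where
$$\theta_i(V)=y^\top N(r_i(V),K)-\chi_i(V),\qquad r_i(V)=M_i\odot GV.$$
Here $\chi_i$ is a linear form of norm $\lesssim n^{1/4}$ that depends only on $\Psi^{[l+1]}V$. Put
$$\varphi_i=\min(1,\|r_i\|)\cdot\min(1,|\theta_i|).$$
The first term of $\theta_i$ has gradient $\lesssim1/\|r_i\|$, so $\varphi_i$ has Lipschitz constant $\lesssim n^{1/4}$.

*The mean of $\frac1n\sum_i\varphi_i$ is $\gtrsim1$.* Each row of $G$ has norm $\gtrsim1$. By (R1),
$$\frac1n\sum_i\|G^\top(M_i\odot y)\|^2=\sum_j(G_j\odot y)^\top\frac{MM^\top}{n}(G_j\odot y)\gtrsim1.$$
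Each summand on the left is $\lesssim1$, so $\gtrsim n$ indices satisfy $\|G^\top(M_i\odot y)\|\gtrsim1$.

Let $\Pi$ project onto the span of the rows of $G$ and $\Psi^{[l+1]}$. Its rank is $\lesssim1$, so $\sum_i\|\sqrt n\,\Pi\mu_i\|^2\lesssim n$. At least half of the indices above therefore also satisfy $\|\sqrt n\,\Pi\mu_i\|\lesssim1$. Fix such an index. Then $\varphi_i$ depends only on the Gaussian vector $Y=\Pi V_i$.

With probability at least $0.9$, we have $|y^\top r_i|\gtrsim1$ and $\|r_i\|\lesssim1$. On this event, $\|r_i\|\ge\kappa$ and $|y^\top N(r_i,K)|\ge\kappa$ for a fixed $\kappa\in(0,1]$ with $\kappa\gtrsim1$.

The dimension of $Y$, the norm of its mean, and $1/\sigma_i$ are all $\lesssim1$. By Pinsker's inequality, there is $\epsilon\in(0,1]$ with $\epsilon\gtrsim1$ such that the laws of $Y$ and $(1+\epsilon)Y$ are within $0.1$ in total variation. Since $N$ is invariant under positive scaling and $\chi_i$ is linear,
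$$(1+\epsilon)\,\theta_i(Y)-\theta_i\big((1+\epsilon)Y\big)=\epsilon\,y^\top N(r_i(Y),K).$$
On the event above, $\varphi_i\ge\epsilon\kappa^2/3$ must therefore hold at $Y$ or at $(1+\epsilon)Y$. Hence it holds at $Y$ with probability at least $0.4$. This proves the claim about the mean.

*Uniformity in $y$ and $\phi$.* As a function of $\Gamma$, the average $\frac1n\sum_i\varphi_i$ has Lipschitz constant $\lesssim n^{-1/4}$. Except with probability $\exp(-\sqrt n/\Lambda^C)$, we obtain
$$\|G^{[l]\top}y-\Psi^{[l]\top}\phi\|\ge\frac1n\sum_i\varphi_i\gtrsim1.\tag{13}$$
The pairs $(y,\phi)$ have a $1/n$-net of size at most $\exp(\Lambda^C)$. Under (R3), the left side of (13) has Lipschitz constant $\lesssim1$ in $(y,\phi)$. It is therefore likely to be $\gtrsim1$ for all pairs at once.

Finally, let $\mathcal E$ be spanned by the eigenvectors of $\Psi^{[l]\top}\Psi^{[l]}$ with eigenvalue at most $n^{-2/5}$. For unit $y$, we can write $(I-\Pi_{\mathcal E})G^{[l]\top}y=\Psi^{[l]\top}\phi$ with $\|\phi\|\le n^{1/5}\|G^{[l]}\|_F\le n^{1/4}$. Then (13) gives $\|\Pi_{\mathcal E}G^{[l]\top}y\|\gtrsim1$. ∎

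**Proof of Theorem 3.** We carry out step $l$, working on the likely events of the lemmas.

*Changes in the signals.* Apply Lemma A.1 to the map that sends $V$ to all derivatives of orders $1,\dots,l+1$ of $G^{[l+1]}V$ and $G^{\star[l+1]}V$. By (I1), this map has Frobenius norm $\lesssim n^{-1/2}$. We obtain fixed numbers $t_i$ with $\sum_it_i^2\lesssim1$ and $[HV_i]_{l+1}\le t_i$ for both choices of $H$.

We have $R_i(H)_s=a_i^\top\partial(HV_i)[\xi_{s,i}]$, where $\xi_{s,i}$ is constant in $x$. The quantities $\|\xi_{s,i}\|$, $\|a_i\|$ and $[a_i]_l$ are $\lesssim1$. The product rule gives $\|R_i(H)\|+[R_i(H)]_l\lesssim t_i$. Hence
$$\|\hat r_i-r_i\|+[r_i]_l+[r_i^\star]_l\lesssim t_i.\tag{14}$$
Next apply Lemma A.1 to $G^{\star[l+1]}-G^{[l+1]}$, and add $t_i$ to the resulting numbers. By (I2), this gives fixed numbers $t_i'$ with
$$\|r_i^\star-r_i\|\lesssim t_i',\qquad\sum_i(t_i')^2\lesssim n\rho_l^2.\tag{15}$$

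*The error bounds.* By Lemma A.2 and (R1), no denominator of a live neuron in layer $l$ vanishes. Combining (10), (12) with $k=1$, and Cauchy–Schwarz gives
$$\operatorname{Err}_l(\hat D)\lesssim\frac1n\sum_it_i\lesssim n^{-1/2},\qquad \operatorname{Err}_l(D^\star)\lesssim\frac1n\sum_it_i'\lesssim\rho_l .$$
These are the claimed bounds. It remains to verify the induction hypotheses. We postpone the case $l=L-1$, $n_L=1$.

*Hypothesis (I1).* Consider either $r$ or $r^\star$, and let $\eta_i$ be as in (9). By (14) and (12) with $k=2$, the sum of $\eta_i^2$ over the 2-active neurons is $\lesssim1$. The same then holds for $(\eta_i+\eta_i^l)^2$.

If a neuron is active only on sample $s$, its vector $N$ has the single nonzero entry $\pm K_{ss}^{-1/2}$, with a locally constant sign. Thus $[N]_l\lesssim n^{-1/2}$ for this neuron. Dead neurons contribute zero. Summing over columns gives $[H]_l^2\lesssim1/n$.

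*Hypothesis (I2).* By (10) and (15),
$$\|G^{\star[l]}-G^{[l]}\|_F^2\lesssim\frac1n\sum_{i\text{ live}}\min\big(1,t_i'/\|r_i\|\big)^2.$$
In general, we use $\min(1,t)^2\le t$ and (12) with $k=1$. The right side is then $\lesssim\rho_l=\rho_{l-1}^2$. In part 3, every live neuron is 2-active, and (12) with $k=2$ makes it $\lesssim1/n$.

*The case $l=L-1$, $n_L=1$.* Here $V_i$ is a scalar, and it is nonzero almost surely. Each signal has the form $V_i\,M_i\odot(G^{[L]}+Q_i)$, where either $Q_i=0$ or $(Q_i)_s=a_i^\top\partial G^{[L]}[\xi_{s,i}]$. We have $\|Q_i\|+[Q_i]_l\lesssim n^{-1/2}$, while every entry of $G^{[L]}$ is $\gtrsim1$ in absolute value. The factor $V_i$ cancels in the ratios, so every live neuron satisfies
$$\eta_i\lesssim n^{-1/2},\qquad\|r_i^\star-r_i\|/\|r_i\|\lesssim n^{-1/2}.\tag{16}$$
Now (9) and (10) give (I1) and (I2).

*Hypothesis (I3).* Lemma A.3 gives it for $G^{[l]}$. By (I2) and $n\ge\Lambda^C$, the same subspace works for $G^{\star[l]}$.

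This completes the induction. The failure probabilities sum to at most $1/\Lambda$. ∎

### A.4. Proof of Corollary 4

Given $a^{[l-1]}$, the columns of $z^{[l]}$ are independent with law $\mathcal N(0,\sigma^2K^{[l-1]})$. By induction and the law of large numbers, $K^{[l]}$ and $MM^\top/n$ converge in probability to $\mathbb E f(Z)f(Z)^\top$ and $\mathbb E f'(Z)f'(Z)^\top$, where $Z$ is a nondegenerate Gaussian vector. Both limits are positive definite, because $Z$ has a positive density and neither $f$ nor $f'$ is constant. With probability tending to one, all activations are $O(\sqrt{\log n})$. Breakpoints have probability zero. This gives (R1).

The output $z^{[L]}$ converges in law to a nondegenerate Gaussian. In the limit, almost surely, the columns of $r^{[L]}$ are nonzero and any $\min(2,n_L)$ rows are linearly independent. For cross-entropy, this uses that the rows have a joint density on copies of the zero-sum subspace, which has dimension at least two. The derivatives of $\ell$ are bounded in probability, so (R2) follows.

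With probability tending to one, $\|w^{[l]}\|_{\rm op}\le3\sigma$ for $l\ge2$. The rows of $\Psi^{[l+1]}$ then have norm $O(1)$. Since $\mu=\mu P$,
$$\sqrt n\,\|\mu_i\|\le\|\mu\|_{\rm op}\sqrt{nP_{ii}}=O(\|a_i\|).\tag{17}$$
The entries of $\Psi^{[l+1]}V_i$ are thus conditionally Gaussian, with mean $O(\sqrt{\log n})$ and variance $O(1)$. A union bound gives (R3).

For the last claim, (17) gives $t_i,t_i'\lesssim n^{-1/2}$ for every $i$. For $l\le L-2$, (11) with $k=m$ shows that $\min_i\|r_i\|\gtrsim n^{-1/m}$ is likely. Now apply (10), (14) and (15). For $l=L-1$, use (16). ∎

### A.5. Proofs of Theorems 5 and 6

We first compute (2) in the last hidden layer. Fix one output neuron. Let $r$ be its residual vector and $v$ its weight on hidden neuron $i$. Put $K=K^{[L-1]}$ and $\nu^2=n\,r^\top Kr$. A change $da$ in $a_i$ gives
$$dr=-v\,da,\qquad d(\nu^2)=-2nv\,r^\top K\,da+2(a_i^\top r)\,r^\top da.$$
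Therefore
$$\nabla_{a_i}\frac{v\,a_i^\top r}{\nu}=\frac v\nu\big[(1-\lambda_i)\,r-v\,e_i\big],\qquad \lambda_i=\frac{(a_i^\top r)^2}{\nu^2},\quad e_i=a_i-\frac{a_i^\top r}{r^\top Kr}Kr.\tag{18}$$
Here $0\le\lambda_i\le1$ and $e_i\perp r$. The corresponding BackMAN term is $vr/\nu$. With several outputs, both expressions are summed over the outputs.

**Proof of Theorem 5.** After normalization, the bracket in (18) and $r$ are at distance at least $\frac12\min(1,|v|\|e_i\|/\|r\|)$. The map $p\mapsto a^{[L-2]\top}(M_i\odot p)$ is injective with condition number $\lesssim1$. Such a map shrinks distances between directions by at most twice its condition number. Since $\|r\|\lesssim1$,
$$\|\hat D_i-D_i\|\gtrsim\min(1,|v_i|\,\|e_i\|).$$

Choose a unit vector $y\perp Kr$, which is possible as $m\ge2$. Then $\|e_i\|\ge|y^\top a_i|$. By (R1), the numbers $(y^\top a_i)^2$ are $\lesssim1$ and have average at least $1/\Lambda$. Hence $\|e_i\|\gtrsim1$ on a set of $\gtrsim n$ neurons determined by the forward pass.

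We also have $\Pr(|V_i|\le t)\lesssim t$. By Markov's inequality, with probability at least $1-1/\Lambda$, half of these neurons have $|v_i|\gtrsim n^{-1/2}$. Averaging over $i$ proves the theorem. ∎

**Proof of Theorem 6.** Take $\Lambda=\log n$, $\delta=1/(1000L)$ and $\rho_l=n^{-2^{-(L-l)}}$. We run the induction of Theorem 3 alongside the argument, with the estimates of Appendix A.4. This costs $o(1)$ in probability. Choose the targets so that, with probability at least $1-\delta$, all four residuals lie between $1$ and a constant. Condition on such a forward pass.

In each hidden layer, a positive fraction of the neurons satisfy $z_{1,i}\in[1,2]$ and $z_{2,i}<0$. These neurons have $P_{ii}=O(1/n)$. We can therefore choose a set $S$ of $\Theta(n)$ of them with $\sum_{i\in S}P_{ii}\le1/2$. Call $i\in S$ *reversed* if $r_{1,i}$ and $r^\star_{1,i}$ have opposite signs. In that case $D_i^\star=-D_i$.

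*A counting fact.* At step $l$, fix a plane with orthogonal projection $\Pi$, and a subset of its unit disc with area $A\ge n^{-3/4}$. With probability at least $1-\delta-o(1)$, there are $\gtrsim An$ indices $i\in S$ for which $\Pi V_i$ lies in this subset.

To prove this, note that $(V_i)_{i\in S}$ has covariance $\sigma^2(I-P_{SS})\otimes I\succeq\frac{\sigma^2}{2}I$. We can thus write $V_i=V_i'+V_i''$, where the $V_i''$ are independent $\mathcal N(0,\frac{\sigma^2}2I)$ vectors, independent of all the $V_i'$. By (17), $\mathbb E\|\Pi V_i'\|^2=O(1)$. With probability at least $1-\delta$, half of the indices therefore have $\|\Pi V_i'\|=O(1)$. Given the $V_i'$, the corresponding vectors $\Pi V_i$ are independent, and their densities on the unit disc are bounded below by a positive constant. Chebyshev's inequality proves the fact.

We now show by downward induction that layer $l$ has $\gtrsim n\rho_l$ reversed neurons.

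*The last hidden layer.* For $i\in S$ and either output, the first entry of $e_i$ in (18) equals
$$a_{1,i}\,\frac{(r)_2\,(Kr)_2}{r^\top Kr}.$$
This is bounded below by a positive constant, because the residuals are positive and $K$ has nonnegative entries. Also, $\lambda_i=O(1/n)$ and $\nu=\Theta(\sqrt n)$.

Sum (18) over the two outputs and multiply by $n$. The first entry of the BackMAN signal becomes $q(V_i)$, for a fixed linear form $q$ on $\mathbb R^2$ of norm $\Theta(1)$. For $\|V_i\|\le1$, the first entry of the equilibrium signal is at most
$$q(V_i)-c\,n^{-1/2}\|V_i\|^2+O(1/n),$$
with a constant $c>0$. The neuron is therefore reversed if $\frac12\le\|V_i\|\le1$ and $0<q(V_i)<c\,n^{-1/2}/8$. This region has area $\gtrsim n^{-1/2}=\rho_{L-1}$, so the counting fact applies.

*The inductive step.* Let $l\le L-2$, and let $h$ and $h^\star$ be the first rows of $G^{[l+1]}$ and $G^{\star[l+1]}$. Write $h^\star=\gamma h+d$ with $d\perp h$. By (I2) and (I3),
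$$1\lesssim\|h\|\lesssim1,\qquad\tfrac12\le\gamma\le2,\qquad\|d\|\lesssim\rho_l.$$
At a reversed neuron $j$ of layer $l+1$, we have $h_j^\star=-h_j$, and so $|d_j|\ge|h_j|=(nK^{[l]}_{11})^{-1/2}$. Summing over these neurons gives
$$\|d\|\gtrsim\sqrt{\rho_{l+1}}=\rho_l\ge n^{-1/4}.$$

For $i\in S$ in layer $l$, (8) gives
$$r_{1,i}=h^\top V_i,\qquad r^\star_{1,i}=\gamma\,h^\top V_i+d^\top V_i+R_i(G^{\star[l+1]})_1.$$
By (17), the last term is $\lesssim t_i\lesssim n^{-1/2}$ in absolute value, which is less than $\|d\|/8$ for large $n$. Thus $i$ is reversed whenever
$$0<h^\top V_i<\|d\|/16,\qquad-\|d\|/2<d^\top V_i<-\|d\|/4 .$$
These inequalities describe a rectangle of area $\gtrsim\rho_l$ inside the unit disc of the plane spanned by $h$ and $d$. The counting fact gives $\gtrsim n\rho_l$ reversed neurons, which completes the induction. The total failure probability is at most $L\delta+o(1)<0.01$. ∎
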